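# SHARP EXPONENTS IN THE FUNCTIONAL LIMIT THEOREM FOR DEGENERATE U-PROCESSES

Claude

*Autonomous unpublished manuscript*

> We ask how closely a degenerate U-process of order two can be coupled, in supremum norm, with its limit. For the goodness-of-fit process built from distances between $n$ uniform points on the circle, no coupling does better than order $n^{-1/2}$, although the marginal distribution functions converge at rate $n^{-1}$. For each $V>2$ there is a bounded class with uniform $\mathscr L^2$ covering numbers $O(\varepsilon^{-V})$ for which no coupling does better than $n^{-1/V}$. Both bounds are sharp up to a power of $\log n$: for $V\ge2$, every countable, uniformly bounded, degenerate class with such covering numbers attains that rate, on any sample space. The coupling comes from an invariance principle for vector-valued quadratic polynomials.

*Key words and phrases.* U-statistics, Gaussian chaos, strong approximation, lower bounds, Euclidean classes, goodness-of-fit statistics.

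## 1. Introduction.

Nolan and Pollard (1988, Theorem 7) showed that, under conditions on covering numbers, a standardized degenerate U-process converges to a process of Gaussian quadratic forms. Their theorem carries no rate. In this paper we find the best power of $n$ that a quantitative version can have, both for their example on the circle and for bounded Euclidean classes in general.

Write $\xi_1,\xi_2,\dots$ for a sample from a probability measure $P$ on $X$. Measures act as linear functionals, and sets stand for their indicators. A kernel is a symmetric measurable function on $X\times X$. It is degenerate if $Pf(x,\cdot)=0$ for every $x$. Put
$$S_n(f)=\sum_{1\le i\ne j\le n}f(\xi_i,\xi_j),\qquad n\ge2.$$
For degenerate kernels the limit of $n^{-1}S_n$ is
$$Q(f)=\sum_{\alpha,\beta}\langle H_fw_\alpha,w_\beta\rangle\big(W_\alpha W_\beta-\{\alpha=\beta\}\big),$$
where $H_f$ is the integral operator with kernel $f$, the $w_\alpha$ form an orthonormal basis of $\mathscr L^2(P)$, and the $W_\alpha$ are independent standard normals. We measure the speed of convergence by
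$$\mathscr D_n(\mathscr F)=\inf\ \mathbb P\sup_{\mathscr F}|n^{-1}S_n(f)-Q(f)|,\tag{1}$$
the infimum running over all joint constructions of the sample and of $Q$.

Call $\mathscr F$ *Euclidean$(A,V)$* if its members are bounded by 1 and, for every probability measure $\mu$ on $X\times X$ and $0<\varepsilon\le1$, it contains an $\varepsilon$-net in $\mathscr L^2(\mu)$ of size at most $A\varepsilon^{-V}$. The basic example comes from the statistic of Silverman (1983). For a fixed kernel $h$, let $\mathscr G_h$ consist of the functions
$$g_t=\{h\le t\}-P\otimes P\{h\le t\},\qquad t\in\mathbb R.\tag{2}$$
Cutting the line at quantiles shows that $\mathscr G_h$ is Euclidean with $V=2$ and an absolute $A$. It is degenerate if the law of $h(x,\xi_1)$ does not depend on $x$. The example of Nolan and Pollard has $P$ uniform on the circle and $h(x,y)=\cos(x-y)$.

In that example one might expect a rate near $n^{-1}$. The sample paths have jumps of size $2/n$, and for fixed $t$ the distribution functions converge at rate $n^{-1}$ [Bentkus and Götze (1999)]. Theorem 4 shows instead that $\mathscr D_n\ge cn^{-1/2}$. The process has about $n^2$ terms but only $n$ degrees of freedom, and a typical path of $Q$ is far from the path of *every* configuration of $n$ points. The same theorem gives, for each $V>2$, a class with $\mathscr D_n\ge cn^{-1/V}$. Theorem 5 extends the first bound, with the loss of a logarithm, to spheres and other polynomial examples.

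Theorem 15 shows that these exponents are the right ones. Every countable degenerate Euclidean$(A,V)$ class with $V\ge2$ has $\mathscr D_n=O(n^{-1/V}\log^Cn)$. Nothing is assumed about smoothness, eigenvalues or the space $X$.

For empirical processes, the corresponding theory begins with Komlós, Major and Tusnády (1975), and the model for a lower bound is Beck (1985). For U-processes, Dehling, Denker and Philipp (1987) and Chen and Kato (2020) approximate by Gaussian processes, in the nondegenerate normalization. Rates in the degenerate case are available for single kernels [Bentkus and Götze (1999), Huang and Orbanz (2024)] and for high-dimensional vectors of kernels [Cai and Hu (2026)]. We know of no earlier matching bounds for (1).

Our coupling rests on Theorem 12, which is related to two lines of work. For linear maps and Euclidean distance, nearly optimal couplings are due to Zhai (2018) and Eldan, Mikulincer and Zhai (2020). For a real quadratic polynomial with unit variance and influences at most $\tau^2$, the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010) gives, after smoothing, a coupling error of order $\tau^{1/3}$. Theorem 12 gives $\tau$, up to logarithms of the dimensions, for vector-valued quadratic polynomials.

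We do not determine the power of the logarithm. Our couplings are constructed separately for each $n$, and we do not treat kernels of higher order.

## 2. Main results.

The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise, that may change from line to line. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the norm of $\mathscr L^q(\mathbb P)$. We use the version of $Q$ with $\mathscr L^2(P\otimes P)$-continuous paths. The suprema in our examples then reduce to countable ones.

The lower bounds concern the quantity
$$r_n(\mathscr F)=\inf_{x\in X^n}\ \sup_{\mathscr F}\Big|n^{-1}\sum_{i\ne j}f(x_i,x_j)-Q(f)\Big|,$$
which depends only on $Q$ and bounds the error of every coupling from below. On the circle $\mathbb R/2\pi\mathbb Z$ it is controlled by the Fourier coefficients $a_k(x)=n^{-1/2}\sum_je^{ikx_j}$.

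**LEMMA 3.** *Let $E_1,E_2,\dots$ be independent standard exponential variables. Put $m=15n$ and $\eta=1/25$. Outside an event of probability at most $e^{-n}$,*
$$\sum_{k=1}^m\big(|a_k(x)|^2-E_k\big)^2>\eta^4m\quad\text{for all }x_1,\dots,x_n.$$

**PROOF.** We discretize by random rounding, as in Maurey's method. Put $N=6m/\eta^2$ and let $\kappa(u)=\sum_{|k|<N}(1-|k|/N)e^{iku}$ be the Fejér kernel. Independently move each $x_j$ to one of $2N$ equally spaced points, choosing $y$ with probability $\kappa(x_j-y)/2N$. For $k\le m$ the new point $y_j$ satisfies $\mathbb Pe^{iky_j}=(1-k/N)e^{ikx_j}$. Thus $b_k(y)=a_k(y)/(1-k/N)$ has mean $a_k(x)$ and variance
$$(1-k/N)^{-2}-1\le6m/N=\eta^2.$$
Some outcome therefore has $\sum_{k\le m}|b_k(y)-a_k(x)|^2\le\eta^2m$. The vector $b(y)$ ignores the order of the $y_j$, so it takes at most $\binom{2N+n-1}{n}\le e^{14n}$ values.

If the asserted inequality fails for some $x$, then
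$$\sum_{k\le m}\big(|a_k(x)|-E_k^{1/2}\big)^2\le\sum_{k\le m}\big||a_k(x)|^2-E_k\big|\le\eta^2m.$$
The vector $(E_k^{1/2})$ then lies within $2\eta m^{1/2}$ of one of the vectors $(|b_k(y)|)$. Its density is at most 1, and a ball of that radius has volume at most $(2\eta\sqrt{2\pi e})^m\le e^{-15n}$. □

**THEOREM 4.** *Let $P$ be uniform on the circle.*

(i) *For $h(x,y)=\cos(x-y)$, we have $r_n(\mathscr G_h)\ge cn^{-1/2}$ with probability at least $1-e^{-n}$, for every $n\ge2$.*

(ii) *For each $V>2$ there are constants $A$ and $c_V>0$ and a degenerate Euclidean$(A,V)$ class $\mathscr F$ such that $r_n(\mathscr F)\ge c_Vn^{-1/V}$ with probability at least $1-e^{-n}$, for every $n\ge2$.*

**PROOF.** At the kernel $\cos k(x-y)$, the standardized sum over a configuration equals $|a_k|^2-1$. The process $Q$ equals $E_k-1$, where the $E_k$ are independent standard exponentials.

For (i), put $t=\cos u$ with $0\le u\le\pi$. Direct integration gives
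$$\int_0^\pi g_{\cos u}(x,y)\sin ku\,du=-k^{-1}\cos k(x-y).$$
By Bessel's inequality, the squared supremum distance between the two paths is at least $c\sum_kk^{-2}(|a_k|^2-E_k)^2$. Lemma 3 bounds this below by $c/n$.

For (ii), use the Hardy–Littlewood series
$$\psi(u)=\sum_{k\ge1}k^{-1/2-1/V}\cos(ku+k\log k),$$
which converges uniformly to a Hölder function of exponent $1/V$ [Zygmund (1959), Section V.4]. Let $\mathscr F$ consist of the kernels
$$f_u(x,y)=b\big[\psi(u+x-y)+\psi(u-x+y)\big],\qquad0\le u\le2\pi,$$
with $b>0$ so small that $|f_u|\le1$. They are degenerate, and their covering numbers are $O(\varepsilon^{-V})$ even in supremum norm. Since
$$f_u(x,y)=2b\sum_kk^{-1/2-1/V}\cos(ku+k\log k)\cos k(x-y),$$
the squared supremum distance is at least $2b^2\sum_kk^{-1-2/V}(|a_k|^2-E_k)^2$. Apply Lemma 3 again. □

The obstruction does not depend on Fourier analysis. Degeneracy alone forces the law of $Q$ on $\mathscr G_h$ to be widely spread, provided $h$ has a continuous distribution.

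**THEOREM 5.** *Let $X\subseteq\mathbb R^d$, and let $h$ be a symmetric polynomial kernel of degree $D$. Suppose the law of $h(x,\xi_1)$ is continuous and is the same for all $x\in X$. Then, for $n\ge2$,*
$$r_n(\mathscr G_h)\ge c_{d,D}(n\log n)^{-1/2}$$
*with probability at least $1-e^{-n}$.*

**PROOF.** Cut the line into $m\ge2$ intervals $(t_{a-1},t_a]$ of equal probability under that law. Put $f_a=\{t_{a-1}<h\le t_a\}-1/m$, and write $H_a$ for its operator. Schur's test gives $\|H_a\|\le1/m$. Also $\operatorname{tr}H_aH_b=\{a=b\}/m-1/m^2$.

Let $q=(Q(f_a))_{a\le m}$, and let $q'$ be an independent copy. After a rotation of the two normal sequences, $q-q'=2BW'$. Here $B$ is the matrix with rows $H_aW$, and $W,W'$ are independent standard normal sequences. The singular values $s_1,\dots,s_m$ of $B$ satisfy $\mathbb P\sum s_j^2=1-1/m$ and
$$\mathbb P\sum s_j^4\le\sum_{a,b}\big[(\operatorname{tr}H_aH_b)^2+2|H_aH_b|^2\big]\le3/m.$$
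Hölder's inequality yields $\mathbb P\sum s_j\ge m^{1/2}/5$.

As functions of $W$, the norms $|B|$ and $\sum s_j$ have Lipschitz constants at most $m^{-1/2}$ and $1$. By Gaussian concentration, $|B|\le2$ and $\sum s_j\ge m^{1/2}/10$ except with probability $2e^{-cm}$. These two inequalities force at least $m/1600$ of the $s_j$ to be at least $m^{-1/2}/20$. Conditioning on $B$ and using the lower tail of the $\chi^2$ law, we obtain an absolute $c_0>0$ such that, for every $v\in\mathbb R^m$,
$$\mathbb P\{|q-v|\le c_0\}^2\le\mathbb P\{|q-q'|\le2c_0\}\le3e^{-cm}.$$

For a configuration $x$, the vector $v(x)=(n^{-1}\sum_{i\ne j}f_a(x_i,x_j))_a$ is determined by the signs of at most $n^2m$ polynomials of degree $D$ in $dn$ variables. There are at most $(CDn^2m)^{dn}$ sign patterns [Warren (1968); a slight increase of the $t_a$ removes zeros]. Take $m=\lceil C_{d,D}\,n\log n\rceil$. With probability at least $1-e^{-n}$, every $v(x)$ is then farther than $c_0$ from $q$. But $|q-v(x)|$ is at most $2m^{1/2}$ times the supremum distance between the paths. □

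We turn to the construction of couplings. Let $\omega_1,\dots,\omega_4$ be the points $(\epsilon,\epsilon',\epsilon\epsilon')$ of $\mathbb R^3$, for signs $\epsilon,\epsilon'$. Let $\zeta=(\zeta_1,\dots,\zeta_n)\in\mathbb R^{3n}$ have independent blocks, each uniform on these four points. Then $\zeta$ has the same mean and covariance as a standard normal vector $G$, which we take independent of $\zeta$.

Let $F:\mathbb R^{3n}\to\mathbb R^m$ be a polynomial of degree at most two that is affine in each block. We will compare $F(\zeta)$ with $F(G)$ along the path
$$Z=(1-t)^{1/2}\zeta+t^{1/2}G,\qquad0<t<1.$$
Write $J$ for the Jacobian matrix of $F$ at $Z$. Until Theorem 12, assume $\mathbb P|Je_\alpha|^2\le1$ for each coordinate vector $e_\alpha$. Because $J$ is affine in $Z$, this condition does not involve $t$.

Put $\ell=\lceil C_0\log(2mn)\rceil$. Write $Y\prec b$ if $\|Y\|_q\le\ell^Cb$ for $q=\ell^2/C$ and some absolute $C$. The constant $C_0$ is chosen last, so large that every such $q$ exceeds $\ell$. The relation $\prec$ is preserved by products of boundedly many factors, sums of $\ell^C$ terms, and maxima of $3mn$ terms.

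We need three moment bounds. First, a vector-valued polynomial $p(Z)$ of degree at most two has degree at most four in independent signs and normals. Hypercontractivity gives
$$\big\||p(Z)|\big\|_q\le q^2\big\||p(Z)|\big\|_2,\qquad q\ge2.\tag{6}$$

Second, let $Y=\sum_{\alpha\ge0}Z_\alpha B_\alpha$, with $Z_0=1$, be an affine $m\times3n$ matrix. Split it into a constant, a Gaussian series and three Rademacher series. The matrix Khintchine inequality [see Tropp (2012), Theorem 1.5] gives
$$\big\|\,\|Y\|\,\big\|_q\le Cq^{1/2}\max\big(\|\mathbb PYY^T\|,\|\mathbb PY^TY\|\big)^{1/2},\qquad q\ge\ell.\tag{7}$$

Third, for an affine vector $w=\sum_{\beta\ge0}Z_\beta w_\beta$,
$$|Yw-\mathbb PYw|\prec\|\mathbb PY^TY\|^{1/2}\big(\mathbb P|w|^2\big)^{1/2}.\tag{8}$$
Indeed, each monomial $Z_\alpha Z_\beta$ has bounded variance and is correlated with only boundedly many others. The variance of $Yw$ is therefore at most $C\sum_{\alpha,\beta}|B_\alpha w_\beta|^2=C\sum_\beta w_\beta^T(\mathbb PY^TY)w_\beta$, and (6) applies.

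Call a random vector or array *admissible* if it is a polynomial in $G$ of degree at most $\ell^C$, with coefficients that are independent of $G$ and have all moments. For $u=(u_\alpha)_{\alpha\le3n}$, with each $u_\alpha$ in a Euclidean space, define
$$\delta u=\sum_\alpha\big(G_\alpha u_\alpha-\partial u_\alpha/\partial G_\alpha\big).$$
This is the adjoint of differentiation in $G$. The next proof uses a rotation argument of the kind found in Eskenazis and Ivanisvili (2020).

**LEMMA 9.** *If $u$ is admissible and $|u|\prec b$, then $\delta u$ is admissible and $|\delta u|\prec b$.*

**PROOF.** Let $D$ be the degree of $u$, and let $G'$ be an independent copy of $G$. The function
$$T(\theta)=\sum_\alpha(G'_\alpha\cos\theta-G_\alpha\sin\theta)\,u_\alpha(G\cos\theta+G'\sin\theta)$$
is an $\mathscr L^q$-valued trigonometric polynomial of degree at most $D+1$. By rotation invariance, its norm is at most $Cq^{1/2}\||u|\|_q$ for every $\theta$. Bernstein's inequality bounds the norm of $T'(0)$ by $D+1$ times as much. Averaging $T'(0)$ over $G'$ gives $-\delta u$. □

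The usual way to integrate by parts would invert $JJ^T$, which may be nearly singular. We use a polynomial substitute. The matrix $\Sigma=\mathbb PJ^TJ$ has diagonal entries at most 1, so its trace is at most $3n$. For $\lambda\ge1$, let $\Pi_\lambda$ be its spectral projection for $[0,\lambda]$, and put
$$\Gamma_\lambda=\mathbb P\,J\Pi_\lambda J^T,\qquad M_\lambda=(\Gamma_\lambda+\lambda I)^{1/2}.$$
Setting aside large eigenvalues is a familiar step in limit theorems for quadratic forms. Here it makes an approximate right inverse possible.

**LEMMA 10.** *For each $\lambda\ge1$ there is an admissible $3n\times m$ matrix $H_\lambda=\Pi_\lambda H_\lambda$ such that $\|H_\lambda\|\prec1$ and*
$$|a^T(JH_\lambda-M_\lambda)|\prec\lambda^{1/2}$$
*for every nonrandom $a$ with $|a|\le1$.*

**PROOF.** Drop the subscript $\lambda$. Cover the spectrum of $\Gamma$ above $\lambda$ by the intervals $(\mu_j,2\mu_j]$, where $\mu_j=2^{L-j}\lambda$ for $1\le j\le L\le\ell$. Let $\Delta_j$ be the corresponding spectral projections, and put $Y_j=\Gamma^{-1/2}\Delta_jJ\Pi$. Then
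$$\mathbb PY_kY_j^T=\{k=j\}\Delta_j,\qquad\|\mathbb PY_k^TY_k\|\le\lambda/\mu_k.$$
On $\mathbb R^{3n}\oplus\mathbb R^m$ define
$$\Omega_j=\begin{pmatrix}0&-Y_j^T\\Y_j&0\end{pmatrix},\qquad O_j=\exp(\tfrac\pi2\Omega_j),\qquad O=O_L\cdots O_1.$$
The $O_j$ are orthogonal.

Fix $j$, and put $b=\Gamma^{1/2}\Delta_ja$, $u=(Y_j^Tb,0)$ and $v=(0,b)$. Since $|b|^2\le2\mu_j$, inequality (8) shows that
$$\epsilon_k=\big|(Y_kY_j^T-\mathbb PY_kY_j^T)b\big|\prec\lambda^{1/2}\quad\text{for }k\le j.$$
We follow $u$ through the rotations in order.

For $k<j$ we have $|O_ku-u|\le\frac\pi2|\Omega_ku|=\frac\pi2\epsilon_k$. Next, $\Omega_jv=-u$ and $|\Omega_ju-v|=\epsilon_j$. The curve $u\cos\theta+v\sin\theta$ therefore solves $x'=\Omega_jx$ with an error of at most $\epsilon_j$, whence $|O_ju-v|\le\frac\pi2\epsilon_j$. Finally, $O_kv=v$ for $k>j$. It follows that $|Ou-v|\prec\lambda^{1/2}$.

Sum over $j$, noting that $Y_j^Tb=\Pi J^T\Delta_ja$. The remaining component $a_0=a-\sum\Delta_ja$ satisfies $\mathbb P|\Pi J^Ta_0|^2=|\Gamma^{1/2}a_0|^2\le\lambda$. Also $\|M-\Gamma^{1/2}\|\le\lambda^{1/2}$. Hence
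$$\big|O(\Pi J^Ta,0)-(0,Ma)\big|\prec\lambda^{1/2}.$$
If $O_{21}$ is the lower left block of $O$, then $\Pi O_{21}^T$ has all the required properties except admissibility.

Replace each $O_j$ by the first $D=\ell^4$ terms of its exponential series. Because $\Omega_j$ is skew, the error has operator norm at most $(2\|Y_j\|)^D/D!$. By (7), its $\mathscr L^{\ell^3}$ norm is at most $(C(\ell^3/D)^{1/2})^D\le2^{-D}$. By Hölder's inequality, the resulting change in $O$ has $\mathscr L^{\ell^2}$ norm at most $(1+2^{-D})^L-1$. Since $|J^Ta|\prec n^{1/2}$, the estimates survive. □

The lemma lets us decompose the identity matrix by scales. Put $Y=M_\lambda^{-1}J\Pi_\lambda$. Then $\|Y\|\prec1$ by (7), and $|Ye_\alpha|\prec\lambda^{-1/2}$ by (6). Because $I-\Pi_\lambda\preceq\Sigma/\lambda$, we also have $|(I-\Pi_\lambda)e_\alpha|\le\lambda^{-1/2}$. The matrix $R_\lambda=\Pi_\lambda-H_\lambda Y$ satisfies $JR_\lambda=(M_\lambda-JH_\lambda)Y$, and so
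$$\|R_\lambda\|\prec1,\qquad|a^TJR_\lambda|\prec\lambda^{1/2},\qquad|(I-R_\lambda)e_\alpha|\prec\lambda^{-1/2}.$$
Let $\lambda$ run through $1,2,4,\dots,\lambda^*$, where $3n\le\lambda^*<6n$. Put $R_{1/2}=0$ and redefine $R_{\lambda^*}=I$; both obey the same three bounds. The admissible matrices $U_\lambda=R_\lambda-R_{\lambda/2}$ sum to $I$, and
$$U_\lambda=\Pi_\lambda U_\lambda,\qquad\|U_\lambda\|\prec1,\qquad|a^TJU_\lambda|\prec\lambda^{1/2},\qquad|U_\lambda e_\alpha|\prec\lambda^{-1/2}.\tag{11}$$

Fix vectors $a_1,\dots,a_m$ in the unit ball of $\mathbb R^m$, and put $|y|_*=\max_j|\langle a_j,y\rangle|$.

**THEOREM 12.** *Let $F:\mathbb R^{3n}\to\mathbb R^m$ be a polynomial of degree at most two, affine in each block, with $\mathbb P|\partial_\alpha F(G)|^2\le\tau^2$ for every $\alpha$. If $|\phi(y)-\phi(y')|\le|y-y'|_*$ for all $y,y'$, then*
$$\big|\mathbb P\phi(F(\zeta))-\mathbb P\phi(F(G))\big|\le C\tau\log^C(2mn).$$

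**PROOF.** Rescale so that $\tau=1$. By approximation, assume that $\phi$ has bounded derivatives of all positive orders. Let $\gamma$ be an independent standard normal vector in $\mathbb R^m$. Put $s=\ell^8$ and $\phi_s(y)=\mathbb P\phi(y+s\gamma)$. Then $|\phi_s-\phi|\le\ell^C$, and the derivative of $\phi_s$ of order $r+1$ has norm at most $(r!)^{1/2}s^{-r}$.

Write $\Psi=\phi_s\circ F$ and $\rho=(1-t)^{1/2}$. It suffices to bound the absolute value of
$$\frac d{dt}\mathbb P\Psi(Z)=\tfrac12\mathbb P\big[\operatorname{tr}\Psi''(Z)-\rho^{-1}\langle\nabla\Psi(Z),\zeta\rangle\big]$$
by $\ell^C\min(n,1/t)$.

In the terms belonging to block $i$, expand in $\zeta_i$ about zero. The first and second derivatives cancel, because $\zeta_i$ has mean zero and identity covariance. Recall that $F$ is affine in this block. The integral remainders therefore form a sum of 27 expressions
$$\mathbb P\int\phi_s'''(F(Z)+y)[Je_\alpha,Je_{\alpha'},Je_{\alpha''}]\,\nu(dx),\qquad y=J(x-\rho\zeta_i).$$
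Here $\alpha,\alpha',\alpha''$ belong to block $i$, the vectors $x$ and $\zeta_i$ are regarded as supported on that block, and $\nu$ is a nonrandom signed measure on $\{|x|^2\le3\}$ of total variation at most $C$. This already gives the bound $Cn$.

For the other bound we move all evaluations to one point, $\Phi=F(Z)+s\gamma$. Expand in $y$ through order $\ell-1$. By (6), the remainders have total expectation at most $Cns2^{-\ell}\le\ell^C$. By the Hermite formula for derivatives of a Gaussian convolution, the Taylor polynomial is the average over $\gamma$ of
$$\phi'''(\Phi)\sum_{r<\ell}\frac{1}{r!\,s^r}\,\mathbb P_{\gamma'}\langle y,\gamma+\sqrt{-1}\,\gamma'\rangle^r,$$
where $\gamma'$ is an independent copy of $\gamma$. The $r$th summand is admissible, and by (6) its $\mathscr L^{\ell^2}$ norm is at most $2^{-r}$. We are left with 27 sums of the form
$$\mathbb P\sum_{i\le n}\theta_i\,\phi'''(\Phi)[Je_{\alpha(i)},Je_{\alpha'(i)},Je_{\alpha''(i)}],$$
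with admissible weights satisfying $\max|\theta_i|\prec1$.

Insert $I=\sum U_\lambda$ before each of the three coordinate vectors. Each sum splits into at most $\ell^3$ terms. In each term use the symmetry of $\phi'''$ to put the three scales in increasing order. Call the middle one $\lambda$, and absorb $\theta_i$ into the last vector. The term becomes
$$\mathbb P\sum_i\phi'''(\Phi)[Ju_i,Jv_i,Jw_i].\tag{13}$$
Write $u$ for the matrix with columns $u_i$, and likewise for other families. By (11), for nonrandom $|a|\le1$,
$$\|u\|\prec1,\quad\|v\|\prec1,\quad v=\Pi_\lambda v,\quad|a^TJu|\prec\lambda^{1/2},\quad\max_i|w_i|\prec\lambda^{-1/2}.$$

Drop the subscript $\lambda$, and put $k_i=F''[v_i,w_i]$. For any $b\in\mathbb R^m$, the Hessian $B$ of $\langle b,F\rangle$ satisfies $|B\Pi|^2\le\mathbb P|\Pi J^Tb|^2\le|Mb|^2$. Consequently, for all $b$ simultaneously,
$$\sum_i\langle b,k_i\rangle^2=\sum_i\langle B\Pi v_i,w_i\rangle^2\le|Mb|^2\,\|v\|^2\max_i|w_i|^2.$$
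Thus the matrix $\kappa$ with columns $\kappa_i=M^{-1}k_i$ has $\|\kappa\|\prec\lambda^{-1/2}$.

Let $\psi(z)=\nabla\phi(F(z)+s\gamma)$. The chain rule and the identity $k_i=JH\kappa_i+(M-JH)\kappa_i$ show that the sum in (13) equals
$$\langle\psi''(Z),T_1\rangle-\langle\psi'(Z),T_2+T_3\rangle,$$
where
$$T_1=\sum_iJu_i\otimes v_i\otimes w_i,\qquad T_2=\sum_iJu_i\otimes H\kappa_i,\qquad T_3=\sum_i(M-JH)\kappa_i\otimes u_i.$$
Contracting the first factor with $a$ gives
$$\begin{aligned}|a^TT_1|&\le\|v\|\,|a^TJu|\max_i|w_i|\prec1,\\|a^TT_2|&\le\|H\|\,\|\kappa\|\,|a^TJu|\prec1,\\|a^TT_3|&\le\|u\|\,\|\kappa\|\,|a^T(M-JH)|\prec1.\end{aligned}$$
Integration by parts in $G$ turns (13) into
$$\mathbb P\big\langle\nabla\phi(\Phi),\ t^{-1}\delta\delta T_1-t^{-1/2}\delta(T_2+T_3)\big\rangle.$$
Now use $|\langle\nabla\phi,y\rangle|\le|y|_*$, and apply Lemma 9 for each of $a_1,\dots,a_m$. The last expression is at most $\ell^C/t$ in absolute value. □

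The four points $\omega_p$ were chosen so that replacing $\zeta$ by $-\zeta$ turns a sample of size $n$ into a signed sample of size $4n$.

**LEMMA 14.** *Let $K$ be a degenerate kernel with values in the unit ball of $\mathbb R^m$. There is a coupling for which*
$$\mathbb P|n^{-1}S_n(K)-Q(K)|_*\le Cn^{-1/2}\log^C(2mn).$$

**PROOF.** For nonrandom signs $\sigma_1,\dots,\sigma_n$, put
$$T(\sigma)=n^{-1}\sum_{i\ne j}\sigma_i\sigma_jK(\xi_i,\xi_j).$$
Form $\sigma^+$, of length $4n$, by replacing each $\sigma_i$ with $(\sigma_i,\sigma_i,\sigma_i,-\sigma_i)$. Take independent observations $\xi_{ip}$ for $i\le n$ and $p\le4$. With $\pi_p(z)=(1+\langle\omega_p,z\rangle)/4$, define
$$F(z)=n^{-1}\sum_{i\ne j}\sum_{p,q}\sigma_i\sigma_j\,\pi_p(z_i)\pi_q(z_j)K(\xi_{ip},\xi_{jq}).$$
Since $\pi_p(\omega_q)=\{p=q\}$, the vector $F(\zeta)$ has the law of $T(\sigma)$. Since $\pi_p(-\omega_q)=\frac12-\{p=q\}$, the vector $F(-\zeta)$ has the law of $T(\sigma^+)$ with the pairs inside each quadruple omitted. By orthogonality, the omitted part has second moment at most $C/n$.

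Condition on the observations. The linear part of each $\partial_\alpha F(G)$ has second moment at most $C/n$. The constant part has norm at most
$$Cn^{-1}\max_{i,p}\Big|\sum_{j\ne i}\sum_q\sigma_jK(\xi_{ip},\xi_{jq})\Big|.$$
Given only $\xi_{ip}$, the summands here are independent, centered and bounded by 1. Thus Theorem 12 applies conditionally, with a $\tau$ whose expectation is at most $C(n^{-1}\log2n)^{1/2}$. Apply it to both $F(z)$ and $F(-z)$. For every $\phi$ as in that theorem,
$$|\mathbb P\phi(T(\sigma))-\mathbb P\phi(T(\sigma^+))|\le Cn^{-1/2}\log^C(2mn).$$

Start with all signs positive and iterate. The errors sum to a quantity of the same order. The vectors $T(\sigma)$ have bounded second moments, and they converge in law to $Q(K)$. To see the convergence, note that a kernel $w\otimes w$ with $Pw=0$ gives
$$\Big(n^{-1/2}\sum\sigma_iw(\xi_i)\Big)^2-n^{-1}\sum w(\xi_i)^2.$$
The central limit theorem and the law of large numbers handle finite combinations of such kernels. The bound $\mathbb P|T(\sigma)|^2\le2P\otimes P|K|^2$ then permits approximation. Kantorovich duality supplies the coupling. □

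It remains to represent a Euclidean class by linear functionals of a bounded vector kernel. This is an estimate for a factorization norm, as used in discrepancy theory by Matoušek, Nikolov and Talwar (2020).

**THEOREM 15.** *Let $\mathscr F$ be a countable degenerate Euclidean$(A,V)$ class, with $V\ge2$. Then, for $n\ge2$,*
$$\mathscr D_n(\mathscr F)\le C_{A,V}\,n^{-1/V}(\log n)^C.$$

**PROOF.** Multiplicative constants may now depend on $A$ and $V$. Put $\varepsilon=n^{-1/V}$. Choose an $\varepsilon$-net $f_1,\dots,f_m$ in $\mathscr L^2(P\otimes P)$, with $m\le An$, and write $k=(f_1,\dots,f_m)^T$. Put $L=\lceil\log_2(1/\varepsilon)\rceil$.

Let $\mu$ be a finitely supported probability measure on $X\times X$. Choose $2^{-j}$-nets for $\mathscr F$ in $\mathscr L^2(\mu)$, for $0\le j\le L$. Link each $f_a$ to the finest net, each net to the next coarser one, and the coarsest net to zero. Collect the differences along all links in a vector-valued function $v$. Then $k=Bv$, where each row of $B$ consists of $L+2$ ones and otherwise zeros, and
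$$\mu|v|^2\le m4^{-L}+4A\sum_{j=0}^L2^{j(V-2)}\le\Lambda:=Cn^{1-2/V}\log n.$$
The matrix $M=I+BB^T$ satisfies $\mu(k^TM^{-1}k)\le\Lambda$. It belongs to the compact convex set of symmetric matrices with $M\succeq I$ and diagonal entries at most $L+3$.

The expression $\mu(k^TM^{-1}k)$ is convex and continuous in $M$ and affine in $\mu$. By the minimax theorem, a single $M$ in that set satisfies $k^TM^{-1}k\le\Lambda$ at every point of $X\times X$. Apply Lemma 14 with $K=(\Lambda M)^{-1/2}k$ and $a_j=(L+3)^{-1/2}M^{1/2}e_j$. It gives
$$\mathbb P\max_{j\le m}|n^{-1}S_n(f_j)-Q(f_j)|\le C\varepsilon(\log n)^C.$$
Extend this coupling to the whole of $Q$ by sampling from its conditional law.

Finally, we bound the oscillations. Let $\mathscr F'$ consist of the functions $(f-f_j)/2$, where $f_j$ is a net point nearest to $f$. This class is degenerate and Euclidean, and its members have $\mathscr L^2(P\otimes P)$ norm at most $\varepsilon$. The increments of $Q$ are subexponential in that norm, so chaining gives $\mathbb P\sup_{\mathscr F'}|Q|\le C\varepsilon\log n$.

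For $S_n$, the maximal inequality of Nolan and Pollard (1988, Lemma 4), with constant envelope, gives
$$\mathbb P\sup_{\mathscr F'}|n^{-1}S_n|\le C\,\mathbb P\,\theta\log(e/\theta),\qquad\theta^2=\sup_{\mathscr F'}\frac{S_{2n}(f^2)}{2n(2n-1)}.$$
Averaging over pairings of the $2n$ observations shows that $\mathbb P\theta^2\le\mathbb P\sup_{\mathscr F'}\mu_nf^2$, where $\mu_n$ is the empirical measure of $n$ independent pairs. For $\eta\ge\varepsilon$, Lemma II.33 of Pollard (1984) gives
$$\mathbb P\Big\{\sup_{\mathscr F'}\mu_nf^2>64\eta^2\Big\}\le4N(\eta)e^{-n\eta^2},$$
where $N(\eta)$ is the uniform $\mathscr L^2$ covering number of $\mathscr F'$. Since $\varepsilon\ge n^{-1/2}$, the choice $\eta=C\varepsilon(\log n)^{1/2}$ yields $\mathbb P\theta^2\le C\varepsilon^2\log n$. By Jensen's inequality, $\mathbb P\sup_{\mathscr F'}|n^{-1}S_n|\le C\varepsilon(\log n)^{3/2}$. □

A class with $V<2$ is also Euclidean with exponent 2, and no rate better than $n^{-1/2}$ is possible in general. Even for the single kernel $xy$, with $P$ uniform on $\{-1,1\}$, the values of $n^{-1}S_n$ near zero are spaced about $n^{-1/2}$ apart.

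For directional data the results settle the exponent in every dimension. Let $P$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge2$, and let $h(x,y)=\langle x,y\rangle$. Theorems 5 and 15 give
$$c_d\,(n\log n)^{-1/2}\le\mathscr D_n(\mathscr G_h)\le Cn^{-1/2}(\log n)^C,$$
with an upper bound that does not depend on $d$. On the circle, Theorem 4 removes the logarithm from the lower bound.
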